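\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bd}{\bar\delta}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\title[Exit times with sampling and jump noise]{Exit times of dynamical systems driven by Poisson random measures with periodic sampling}
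\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how much of its lifetime a stable nonlinear feedback system loses when its state is measured only every $\delta$ time units. The noise has size $\eps$ and consists of a nondegenerate Brownian part and bounded jumps of finite intensity. The lifetime is the exit time from a domain attracted to an exponentially stable equilibrium. We assume that on the boundary the drift points inward and some jump points outward, and that the escape paths using the fewest jumps exist and do not chatter. If there is only one such path and $\delta\log(1/\eps)\to0$, we show that sampling multiplies the mean exit time by
\[
\exp\bigl\{-(\Gamma+o(1))\,(\delta/\eps)\log(1/\eps)+o(1)\bigr\},
\]
where $\Gamma$ is an explicit integral along the path. Without uniqueness we obtain upper and lower bounds of this form. Thus, for $\Gamma\ne0$, the effect sets in at $\delta\asymp\eps/\log(1/\eps)$, and the factor is a power of $\eps$ when $\delta$ is proportional to $\eps$. The effect is present even when the effective drift of the fluctuation theory contributes nothing. An example shows that the formula fails when $\delta\log(1/\eps)$ has a finite positive limit.
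\end{abstract}

\maketitle

\section{Introduction}\label{S:Intro}

A digital controller reads the state of a system at discrete times and holds its input constant in between. Often its task is to keep the state inside a safe region in spite of noise. The time for which it succeeds is then a basic measure of performance, and one would like to know how this time depends on the sampling period.

For typical behavior, the interaction of fast sampling and small noise is well understood. Dhama and Pahlajani proved limit theorems for linear \cite{DP1} and control-affine \cite{DP2} systems with white noise. Dhama \cite{Dh} extended them to the equation
\begin{equation}\label{E:sde}
dY^{\eps,\delta}_t=c\bigl(Y^{\eps,\delta}_{t},Y^{\eps,\delta}_{\pi_\delta(t)}\bigr)dt+\eps\sigma(Y^{\eps,\delta}_{t})\,dW_t+\eps\int_E F(Y^{\eps,\delta}_{t-},z)\,\widetilde N(dt,dz),
\end{equation}
where $\pi_\delta(t)=\delta\lfloor t/\delta\rfloor$, $W$ is a Brownian motion and $\widetilde N$ is an independent compensated Poisson random measure. When $\delta/\eps\to\ell<\infty$, sampling survives in the fluctuation limit only as an extra drift\footnote{In \cite{Dh} this term is printed with the opposite sign. We use the sign given by the Taylor expansion in that paper. Nothing below relies on its theorems.} $-\frac\ell2D_2c\cdot c$, evaluated along the deterministic trajectory. Bounds that are uniform in time were obtained for white noise in \cite{DS}, and random sampling is treated in \cite{IK}.

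The extra drift vanishes at an equilibrium. For a system at its operating point, the fluctuation limit is therefore the same with and without sampling. This suggests a question: \emph{does the sampled system stay near its operating point as long as the continuously observed one, and if not, by what factor do the lifetimes differ?}

More precisely, let $\tau^{\eps,\delta}$ be the exit time of $Y^{\eps,\delta}$ from a domain $G$ around the equilibrium, with $\delta=0$ standing for continuous observation. Exit is caused by a number of jumps of order $1/\eps$, and the cheapest way to exit solves an impulsive control problem. Under Assumptions \ref{A:reg}--\ref{A:chat}, if this problem has a unique solution and $\delta\log(1/\eps)\to0$, our main result (Theorem \ref{T:main}) gives
\begin{equation}\label{E:intro}
\log\frac{\BE\tau^{\eps,0}}{\BE\tau^{\eps,\delta}}=(\Gamma+o(1))\,\frac\delta\eps\log\frac1\eps+o(1).
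\end{equation}
For instance, consider a scalar system whose cheapest exit is through a point $a>0$, and let $f_+(x)=\max_zF(x,z)$. If $\delta/\eps\to\ell<\infty$, then
\[
\frac{\BE\tau^{\eps,\delta}}{\BE\tau^{\eps,0}}=\eps^{\ell\Gamma+o(1)},\qquad \Gamma=-\frac12\int_0^a\frac{D_2c(x,x)}{f_+(x)}\,dx .
\]
The parameter $\ell$, which multiplies a drift in the fluctuation theory, has become an exponent. Our second result (Theorem \ref{T:sharp}) solves an example with $\delta\asymp1/\log(1/\eps)$ and shows that the range of $\delta$ in \eqref{E:intro} is optimal.

Exit problems for small noise have a long history \cite{FW}. The closest work for jumps of size $\eps$ and fixed intensity is that of Imkeller, Pavlyukevich and Wetzel \cite{IPW}. They treat scalar equations without sampling and find that light jumps, with tails $\exp(-u^\alpha)$ for $\alpha>1$, cause exit by acting in large numbers. In that case $\log\BE\tau\asymp\eps^{-1}|\log\eps|^{1-1/\alpha}$. Bounded jumps correspond to $\alpha=\infty$, and we claim no novelty for this mechanism or for the scale $\eps^{-1}\log(1/\eps)$. Exit with a fixed delay is studied for Brownian noise in \cite{Li} and for heavy-tailed noise in \cite{HP}. Linear response of finite-horizon exit statistics of jump diffusions is developed in \cite{MDL}. In physics, the correction to an escape rate caused by a small delay is computed formally by integrating the perturbation along the unperturbed optimal path \cite{DyS,SBCD}. Our constant $\Gamma$ has this structure.

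We know of no earlier comparison of sampled and unsampled exit times under jump noise. Logarithmic asymptotics cannot provide it: each mean in \eqref{E:intro} has a logarithm of order $\eps^{-1}\log(1/\eps)$, while their ratio may be of order one. We therefore do not evaluate either mean precisely. We show that sampling acts like a displacement of the boundary by an amount of order $\delta$, and we find the price of such a displacement. Adding or deleting one jump gives the price on the scale $\eps$. A convexity argument, which uses the Brownian noise, extends it to all smaller scales. We also need the jumps of an escape to be equidistributed relative to the sampling grid. Uniformly distributed jump phases are familiar from the error analysis of Euler schemes \cite{JP}; here they must be established conditionally on a rare event.

Section \ref{S:Main} states the results. Section \ref{S:Frozen} contains estimates for a fixed configuration of jumps. Theorem \ref{T:main} is proved in Section \ref{S:Exit} from a series of lemmas, whose proofs occupy Section \ref{S:Lemmas}. Section \ref{S:Explicit} treats the explicit cases, and Section \ref{S:Concl} lists some open questions.

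\subsection*{Notation and conventions}
We write $|\cdot|$ for the Euclidean norm and $D_2c$ for the Jacobian of $c$ in its second argument. We set $\pi_0(t)=t$ and
\[
L\triangleq\log(1/\eps),\qquad b(x)\triangleq c(x,x),\qquad B(x)\triangleq D_2c(x,x).
\]
Limits are taken as $\eps\searrow0$ with $\delta=\delta_\eps$, and estimates are asserted for small $\eps$. Constants $C$ may change from line to line. They, and all $o(\cdot)$ terms, are uniform over the jump configurations under consideration. Almost surely no jump occurs at a sampling time, so the left limits written in the drift in \cite{Dh} may be omitted.

\subsection*{Preliminaries}
We use the following standard facts.

\emph{Mecke's formula} \cite[Theorem 4.1]{LP}. If $\omega$ is a Poisson process with finite intensity measure $de$ and $f\ge0$, then $\BE\sum_{e\in\omega}f(e,\omega)=\int\BE f(e,\omega\cup\{e\})\,de$.

\emph{The Cameron--Martin formula} \cite{RY}. For deterministic $h$ with $h_0=0$ and $\dot h\in L^2$, the law of $W+h$ has density $\exp(\int\dot h\,dW-\frac12\int|\dot h|^2)$ with respect to that of $W$.

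\emph{Concentration} \cite{RY,Ho}. A continuous real martingale with $M_0=0$ and $\la M\ra\le v$ satisfies $\BP(\sup|M|\ge u)\le2e^{-u^2/2v}$. A sum of $k$ independent variables, each bounded by $\eps$ in absolute value, differs from its mean by more than $u$ with probability at most $2e^{-u^2/(2k\eps^2)}$.

\emph{Relaxed controls} \cite{Wa}. A relaxed control is a measurable family $(\mu_s)$ of probability measures on a compact metric space. On a bounded interval, the measures $\mu_s(dz)\,ds$ form a weakly compact set in which piecewise constant families of point masses are dense. Weak convergence extends to bounded integrands that are measurable in $s$ and continuous in $z$. If $f$ is continuous and uniformly Lipschitz in $\phi$, solutions of $\dot\phi_s=\int f(\phi_s,z)\mu_s(dz)$ depend continuously on the control and the initial value.

\section{Problem Statement and Main Results}\label{S:Main}

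Let $G\subset\BR^n$ be a bounded domain containing $0$, with $C^2$ boundary and outer unit normal $\mathsf n$. Let $N$ have intensity $dt\,\nu(dz)$. For $\delta\ge0$, let $Y^{\eps,\delta}$ solve \eqref{E:sde} from a fixed point $y_0\in G$, and set
\[
\tau^{\eps,\delta}\triangleq\inf\{t\ge0:Y^{\eps,\delta}_t\notin G\}.
\]

\begin{assumption}[Regularity]\label{A:reg}
The measure $\nu$ is finite, and its support is the compact metric space $E$. The map $c$ is $C^2$. The $n\times n$ matrix $\sigma$ is $C^1$ and is invertible on $\overline G$. The maps $F$, $D_xF$, $D_x^2F$ are continuous on $\BR^n\times E$.
\end{assumption}

The exit time depends on the coefficients only through their values over $\overline G$. We may therefore take them to have compact support.

\begin{assumption}[Stability and boundary behavior]\label{A:stab}
We have $b(0)=0$, all eigenvalues of $Db(0)$ have negative real part, and every solution of $\dot y=b(y)$ starting in $\overline G$ tends to $0$. For $x\in\partial G$,
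\[
\la b(x),\mathsf n(x)\ra<0,\qquad \mathsf j(x)\triangleq\max_{z\in E}\la F(x,z),\mathsf n(x)\ra>0 .
\]
\end{assumption}

We describe escapes with a clock $s$ that runs with real time and also advances by $\eps$ at each jump. This is the graph completion of impulsive control theory \cite{BR}. Add an isolated point $*$ to $E$ and put $F(x,*)\triangleq b(x)$. An \emph{escape path} consists of a relaxed control $(\mu_s)_{s\le0}$ on $E\cup\{*\}$ and a Lipschitz curve $\phi:(-\infty,0]\to\overline G$ such that
\begin{equation}\label{E:control}
\dot\phi_s=\int F(\phi_s,z)\,\mu_s(dz),\qquad \phi_0\in\partial G .
\end{equation}
Its \emph{cost} is $\int_{-\infty}^0\mu_s(E)\,ds$, which represents $\eps$ times the number of jumps used. Let $I$ be the infimum of the costs, and call a path \emph{optimal} if its cost is $I$. If $I<\infty$, optimal paths exist, by compactness of relaxed controls and lower semicontinuity of the cost.

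\begin{assumption}[No chattering]\label{A:chat}
We have $I<\infty$. For every optimal path and almost every $s$, the map $z\mapsto F(\phi_s,z)$ is $\mu_s$-almost everywhere constant on $E$.
\end{assumption}

Thus an optimal path uses one jump vector at a time, although it may mix that vector with the drift. Proposition \ref{P:explicit}(a) gives a simple sufficient condition. To an optimal path we attach the adjoint vector $p$ and the number $\Gamma(\phi,\mu)$ defined by
\begin{gather}
\dot p_s=-\int D_xF(\phi_s,z)^{\top}p_s\,\mu_s(dz),\qquad p_0=\frac{\mathsf n(\phi_0)}{\mathsf j(\phi_0)},\label{E:adjoint}\\
\Gamma(\phi,\mu)\triangleq-\frac12\int_{-\infty}^0\la p_s,B(\phi_s)\dot\phi_s\ra\,ds.\label{E:Gamma}
\end{gather}
Let $\Gamma_-$ and $\Gamma_+$ be the infimum and supremum of \eqref{E:Gamma} over optimal paths. They are finite by Remark \ref{R:paths}. When they coincide, we write $\Gamma$ for their common value.

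\begin{theorem}[Effect of sampling on the mean exit time]\label{T:main}
Let Assumptions \ref{A:reg}--\ref{A:chat} hold, and let $\delta=\delta_\eps>0$ satisfy $\delta L\to0$. Then
\[
\Gamma_-\frac{\delta L}{\eps}-o\Bigl(1+\frac{\delta L}\eps\Bigr)\le\log\frac{\BE\tau^{\eps,0}}{\BE\tau^{\eps,\delta}}\le\Gamma_+\frac{\delta L}{\eps}+o\Bigl(1+\frac{\delta L}\eps\Bigr).
\]
In particular, if $\Gamma_-=\Gamma_+=\Gamma$, the ratio $\BE\tau^{\eps,\delta}/\BE\tau^{\eps,0}$ has the following behavior.
\begin{enumerate}
\item[(i)] It equals $\eps^{\ell\Gamma+o(1)}$ if $\delta/\eps\to\ell\in[0,\infty)$.
\item[(ii)] It tends to $e^{-\ell'\Gamma}$ if $\delta L/\eps\to\ell'\in[0,\infty)$.
\item[(iii)] For $\Gamma\ne0$, it tends to $1$ if and only if $\delta=o(\eps/L)$.
\end{enumerate}
\end{theorem}

\begin{proposition}[Explicit cases]\label{P:explicit}
Let Assumptions \ref{A:reg} and \ref{A:stab} hold.
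\begin{enumerate}
\item[(a)] Suppose that for all $x\in\overline G$ and $p\ne0$, the maximum of $\la p,\cdot\ra$ on the set $F(x,E)$ is positive and is attained at only one vector. Then Assumption \ref{A:chat} holds. This covers the next two cases.
\item[(b)] Let $G=(a_-,a_+)\subset\BR$ and $f_\pm(x)\triangleq\max_{z\in E}(\pm F(x,z))>0$ on $\overline G$. If $\int_0^{a_+}dx/f_+<\int_{a_-}^0dx/f_-$, then
\[
\Gamma_-=\Gamma_+=-\frac12\int_0^{a_+}\frac{D_2c(x,x)}{f_+(x)}\,dx .
\]
\item[(c)] Let $E$ be the closed unit ball of $\BR^n$, $F(x,z)=z$, and $\la b(x),x\ra<0$ on $\overline G\setminus\{0\}$. If $\partial G$ has a unique point $re$ nearest to $0$, where $r>0$ and $|e|=1$, then
\[
\Gamma_-=\Gamma_+=-\frac12\int_0^r\la e,D_2c(ue,ue)e\ra\,du .
\]
\end{enumerate}
\end{proposition}

\begin{remark}[Comparison with the effective drift]
Substituting \eqref{E:control} in \eqref{E:Gamma} gives
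\[
\Gamma(\phi,\mu)=-\frac12\int\la p_s,B(\phi_s)b(\phi_s)\ra\,\mu_s(\{*\})\,ds-\frac12\int\!\!\int_E\la p_s,B(\phi_s)F(\phi_s,z)\ra\,\mu_s(dz)\,ds .
\]
The first term is the effective drift of \cite{Dh}, tested against $p$. The second records that each jump remains unseen by the controller for half a period on average. It has no counterpart in the fluctuation limit. In cases (b) and (c) the first term is zero, so the second accounts for the whole effect.
\end{remark}

\begin{remark}[Sampling can help]
The exponent does not depend on $\sigma$, and it depends on $\nu$ only through its support. It can have either sign. In case (b), the drifts $c(x,y)=-y$ and $c(x,y)=-2x+y$ give the same unsampled process. For $\delta=\eps$, sampling shortens the lifetime of the first system by a power of $\eps$ and lengthens that of the second by the same power.
\end{remark}

Our second theorem shows what can happen for slower sampling.

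\begin{theorem}[The scale $\delta\asymp1/L$]\label{T:sharp}
Let $G=(-1,1)$, $y_0=0$, $c(x,y)=-y$, $\sigma=1$ and $F(x,z)=z$, and let $\nu$ be counting measure on $\{-1,1\}$. If $\delta\ge0$ and $\delta L\to\lambda\in[0,\infty)$, then
\[
\eps\log\BE\tau^{\eps,\delta}=L+\log L-1-\log A(\lambda)+o(1),\qquad A(\lambda)\triangleq\frac{\lambda}{1-e^{-\lambda}},\quad A(0)\triangleq1 .
\]
\end{theorem}

In this example $\eps\log(\BE\tau^{\eps,0}/\BE\tau^{\eps,\delta})$ tends to
\[
\log A(\lambda)=\frac\lambda2-\log\frac{\sinh(\lambda/2)}{\lambda/2}.
\]
Assumptions \ref{A:reg}--\ref{A:chat} hold, and the computation in case (b) gives $\Gamma=1/2$ for both optimal paths. The formula of Theorem \ref{T:main} would give the limit $\lambda/2$, so it fails for every $\lambda>0$. For $\lambda=0$, the three terms in Theorem \ref{T:sharp} are those of de Bruijn's expansion of the Dickman function \cite{dB}.

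\section{Limiting behavior for a fixed jump configuration}\label{S:Frozen}

The hypotheses of Theorem \ref{T:main} are in force in Sections \ref{S:Frozen}--\ref{S:Lemmas}. We first fix some scales:
\begin{gather*}
\bd\triangleq\delta+\eps/L,\qquad \Delta_1\triangleq\delta\lceil L^{-2}/\delta\rceil,\qquad \Delta\triangleq\Delta_1\lceil(L\Delta_1)^{-1/2}\rceil,\\
m\triangleq\Delta\lceil L^2/\Delta\rceil,\qquad T\triangleq\lceil L\rceil m .
\end{gather*}
Each of $\delta,\Delta_1,\Delta,m,T$ is an integer multiple of the preceding one, and
\begin{equation}\label{E:scales}
\bd+\eps^{1/4}+\Delta_1=o(\Delta),\qquad \Delta=o(1/L),\qquad m\sim L^2,\qquad T\sim L^3 .
\end{equation}

By Whitney's extension theorem there is $g\in C^1(\BR^n)$, negative in $G$, positive outside $\overline G$ and constant near infinity, with $\nabla g=\mathsf n/\mathsf j$ on $\partial G$. This normalization means that the best jump at the boundary raises $g$ by $\eps+o(\eps)$. Choose $r_0,v>0$ so small that the following hold: $g(0)<-r_0$; the set $K\triangleq\{g\le r_0\}$ is compact and attracted to $0$; $\sigma$ is invertible on $K$; and
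\[
\la\nabla g,b\ra\le-v,\qquad \max_{z\in E}\la\nabla g,F(\cdot,z)\ra\ge\tfrac12\qquad\text{on the layer }\{|g|\le r_0\}.
\]
Let $\hat g$ be $g$ truncated to $[-r_0,r_0]$. We record two consequences.
\begin{enumerate}
\item[(G1)] The function $\hat g$ does not increase along the flow of $b$. It increases by at most $C\eps$ at a jump, and by at most $C$ per unit cost along a controlled path.
\item[(G2)] Inside the layer, a control can raise $g$ by $r$ at cost at most $Cr$.
\end{enumerate}

We condition on the configuration $\omega=\{(t_i,z_i)\}$ of $N$ in $[0,T]\times E$, and write $|\omega|$ for its size. We ignore the null set on which two times coincide or a time is a multiple of $\delta$. The \emph{skeleton} of $\omega$ is the solution of
\begin{equation}\label{E:skeleton}
x_t=x_0+\int_0^tb(x_s)\,ds+\eps\sum_{t_i\le t}F(x_{t_i-},z_i),
\end{equation}
with $x_0=0$ unless stated otherwise.

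A \emph{forcing} on $[s_0,T]$ is a c\`adl\`ag function $R$, extended by zero before $s_0$. We say that $u$ solves \eqref{E:skeleton} with forcing $R$ if it solves that equation, restarted from $x_{s_0}$ at time $s_0$, with $R_t$ added on the right. Thus $R_{s_0}=u_{s_0}-x_{s_0}$. We use the same language for other equations. The linear response $\cJ[R]$ is the solution $V$ of
\[
V_t=\int_{s_0}^tDb(x_s)V_s\,ds+\eps\sum_{s_0<t_i\le t}D_xF(x_{t_i-},z_i)V_{t_i-}+R_t .
\]
Let $J(t,s)$ be the propagator of the homogeneous equation over $(s,t]$. If $R$ has finite variation, then $\cJ[R]_t=\int_{[s_0,t]}J(t,s)\,dR_s$.

Fix $\alpha>0$ such that the eigenvalues of $Db(0)$ have real parts below $-2\alpha$. A \emph{weight} is a function $w_t=\gamma+\gamma'e^{-\alpha(t-s_0)}$ with $\gamma>0$ and $\gamma'\ge0$. We write
\[
R\prec w\quad\text{if}\quad|R_t-R_s|\le w_t\ \text{ whenever } t\ge s_0 \text{ and } t-1\le s\le t .
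\]

\begin{lemma}\label{L:det}
Suppose that $\eps|\omega|\le I+1$ and that a skeleton $x$, with any starting point, stays in $K$ on $[0,t']$. On that interval:
\begin{enumerate}
\item[(a)] $|J(t,s)|\le Ce^{-2\alpha(t-s)}$ for $s\le t$;
\item[(b)] if $R\prec w$, then $|\cJ[R]_t|\le Cw_t$;
\item[(c)] if $u$ solves \eqref{E:skeleton} with forcing $R\prec\gamma$, and $\gamma$ is small enough, then $|u_t-x_t|\le C\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose an inner product norm in which $e^{tDb(0)}$ contracts at a rate greater than $2\alpha$. The flow $\varphi_t$ of $b$ carries $K$ in finite time into a small ball for this norm. Hence $|\varphi_t(y)-\varphi_t(y')|\le Ce^{-2\alpha t}|y-y'|$ on $K$. The identity
\[
x_t=\varphi_t(x_0)+\sum_{t_i\le t}\bigl[\varphi_{t-t_i}(x_{t_i})-\varphi_{t-t_i}(x_{t_i-})\bigr]
\]
gives $|x_t|\le Ce^{-2\alpha t}+C\eps\sum_{t_i\le t}e^{-2\alpha(t-t_i)}$, so $\int_0^{t'}|x_t|\,dt\le C$. Since $Db(x_t)=Db(0)+O(|x_t|)$,
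\[
|J(t,s)|\le C\exp\Bigl(-2\alpha(t-s)+C\int_s^t|x_r|\,dr+C\eps|\omega|\Bigr),
\]
which proves (a).

For (b), cut $R$ into its increments over consecutive unit intervals. By Gronwall's inequality, the response to one piece is $O(w)$ on its own interval. After that it is propagated by $J$. As $w_s\le e^{\alpha(t-s)}w_t$, part (a) bounds the sum of the responses by $Cw_t$.

For (c), Taylor's formula gives $u-x=\cJ[R+R']$, where $R'\prec C\sup_{s<t}|u_s-x_s|^2$ up to any time $t$. Let $C_1$ be the constant in (b). At the first time that $|u-x|\ge2C_1\gamma$, we would have $|u-x|\le C_1\gamma+C\gamma^2$. This is impossible for small $\gamma$.
\end{proof}

\begin{remark}\label{R:paths}
A controlled path satisfies $\dot\phi=b(\phi)+\int_E(F(\phi,z)-b(\phi))\,\mu_s(dz)$. The same proof therefore applies to controlled paths in $K$ of bounded cost, with the measure $\mu_s(E)\,ds$ in place of the masses $\eps$ at the times $t_i$. In particular, an escape path of finite cost tends to $0$ as $s\to-\infty$, and $|p_s|\le Ce^{2\alpha s}$ uniformly over optimal paths. By (G1), $I>0$.
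\end{remark}

Let $\mathsf t(r)\triangleq\inf\{t:g(x_t)\ge-r\}$.

\begin{lemma}\label{L:count}
Let $\eps|\omega|\le I+1$ and $0\le r\le r_0/2$. If $\mathsf t(r)\le T$, then at least $(I-C(r+\eps))/\eps$ jumps occur in $[0,\mathsf t(r)]$. Moreover, there is $\eta_0\in(0,1)$ such that $\eps|\omega|\le I+\eta_0$ implies $g(x_t)\le r_0/2$ on $[0,T]$.
\end{lemma}

\begin{proof}
Replace the $i$th jump by motion along $F(\cdot,z_i)$ for a duration $\eps$ of the clock $s$. This produces a controlled path from $0$, which we call the \emph{interpolated path}. Its cost is $\eps$ per jump. Seen in real time, it solves \eqref{E:skeleton} with a forcing of size $O(\eps^2)$ at each jump. By Lemma \ref{L:det}(c), it is within $C\eps$ of $x$ up to time $\mathsf t(r)$. If it has not yet reached $\partial G$, (G2) takes it there at an extra cost $C(r+\eps)$. The first claim follows from the definition of $I$. For the second, at most $\eta_0/\eps+C$ jumps remain after $\mathsf t(0)$, and we apply (G1).
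\end{proof}

We call $\omega$ \emph{admissible} if $\eps|\omega|\le I+\eta_0$. Given $\omega$, a statement holds \emph{with overwhelming probability} (w.o.p.) if it fails with Wiener probability at most $C\exp(-\eps^{-5/4})$. Let $X$ be the solution of \eqref{E:sde} with continuous observation and $X_0=0$.

\begin{lemma}\label{L:comp}
Let $\omega$ be admissible. Then $\sup_{[0,T]}|X-x|\le C\eps^{1/4}$ w.o.p. Further, let $s_0$ and a weight $w$ depend only on $\omega$ and $\eps$, with $\gamma+\gamma'=o(1)$. Let $U$ be adapted and solve the equation of $X$ on $[s_0,T]$ with forcing $R$. Then w.o.p., on the event $\{R\prec w\}$,
\[
|U_t-X_t|\le Cw_t,\qquad U_t-X_t=\cJ[R]_t+o(w_t)\qquad(s_0\le t\le T).
\]
\end{lemma}

\begin{proof}
Let $H$ be an integrand with $|H_t|\le w_t$. The exponential martingale inequality and a union bound over $O(T)$ unit intervals give
\begin{equation}\label{E:mart}
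\eps\int_{s_0}^\cdot H\,dW\prec C\eps^{1/4}w\quad\text{w.o.p.}
\end{equation}
Thus $X$ solves \eqref{E:skeleton} with a forcing, made of the Brownian integral and the compensator, that is $\prec C\eps^{1/4}$. Lemma \ref{L:det}(c) gives the first claim.

Put $V=U-X$ and $\varsigma=\inf\{t\ge s_0:|V_t|\ge2C_1w_t\}$. We have $V=\cJ[R+R']$, where $R'$ consists of three kinds of terms. The Taylor remainders of $b$ and $F$ are $O((|V|+|X-x|)|V|)$ per unit time and $\eps$ times this per jump. The difference of the compensators is $O(\eps|V|)$ per unit time. The last term is $\eps\int(\sigma(U)-\sigma(X))\,dW$. Stop these terms at $\varsigma$. They then involve only values of $V$ before $\varsigma$, so \eqref{E:mart} gives
\[
R'_{\cdot\wedge\varsigma}\prec C(\gamma+\gamma'+\eps^{1/4})\,w\quad\text{w.o.p.}
\]
If $R\prec w$ and $\varsigma\le T$, Lemma \ref{L:det}(b) yields $|V_\varsigma|\le(C_1+o(1))w_\varsigma$, a contradiction. Hence $\varsigma>T$, and $V-\cJ[R]=\cJ[R']=o(w)$.
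\end{proof}

\section{Analysis of exit times: the range $\delta L\to0$}\label{S:Exit}

We compare both exit times with one function built from the unsampled process. Define
\[
\Xi\triangleq\sup_{m\le t\le T}g(X_t),\qquad \xi(\omega)\triangleq\sup_{m\le t\le T}g(x_t),\qquad Q(a)\triangleq\BP(\Xi>a).
\]
The initial period $[0,m]$ allows the starting point to be forgotten.

\subsection{Proof of Theorem \ref{T:main}}
The proof rests on two propositions. The first gives the price of moving the boundary.

\begin{proposition}\label{P:slope}
Uniformly for $|a|\le1/L$,
\[
\log\frac{Q(a)}{Q(0)}=-\frac{aL}\eps+o\Bigl(1+\frac{|a|L}{\eps}\Bigr).
\]
\end{proposition}

The second says that sampling amounts to such a move. We write $\BP_y$ when the initial state is $y$.

\begin{proposition}\label{P:block}
For every $\eta>0$,
\begin{align*}
\inf_{y\in G}\BP_y(\tau^{\eps,\delta}\le T)&\ge(1-o(1))\,Q(-\delta\Gamma_-+\eta\bd),\\
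\sup_{y\in G}\BP_y(m<\tau^{\eps,\delta}\le T)&\le(1+o(1))\,Q(-\delta\Gamma_+-\eta\bd).
\end{align*}
Also $\BP_{y_0}(\tau^{\eps,\delta}>T)\to1$. The same statements hold for $\tau^{\eps,0}$, with $\Gamma_\pm$ replaced by $0$ and with $\bd,m,T$ unchanged.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{T:main}]
Let $\tau$ be either exit time, and let $q_-$ and $q_+$ be the infimum and supremum in Proposition \ref{P:block}. The process is Markov at multiples of $\delta$, so $\BE\tau\le T/q_-$. With $T'=T-m$ and $k\ge1$, the Markov property also gives
\[
\BP(kT'<\tau\le(k+1)T')\le q_+\,\BP(\tau>kT'-m).
\]
Summing over $k$ yields $\BP(\tau>T')\le q_+(\BE\tau+m)/T'$. Since $m=o(T)$ and $\BP(\tau>T')\to1$, we get $\BE\tau\ge(1-o(1))T/q_+$.

Combining these bounds with the two propositions, and letting $\eta\searrow0$, we find
\[
\Gamma_-\frac{\delta L}\eps-o\Bigl(\frac{\bd L}\eps\Bigr)\le\log\frac{T/Q(0)}{\BE\tau^{\eps,\delta}}\le\Gamma_+\frac{\delta L}\eps+o\Bigl(\frac{\bd L}\eps\Bigr),
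\qquad \log\frac{T/Q(0)}{\BE\tau^{\eps,0}}=o\Bigl(\frac{\bd L}\eps\Bigr).
\]
Subtract, and recall that $\bd L/\eps=1+\delta L/\eps$.
\end{proof}

\subsection{Proofs of Propositions \ref{P:slope} and \ref{P:block}}
We state the required lemmas here and prove them in Section \ref{S:Lemmas}.

\begin{lemma}\label{L:lower}
There is $\kappa=\kappa_\eps\to0$, with $\kappa\ge(\log L)/L$, such that
\[
Q(2/L)\ge\exp(-(I+\kappa)L/\eps).
\]
\end{lemma}

In particular, the exceptional set of a w.o.p.\ statement has probability $o(Q(2/L))$. Put $\rho\triangleq\kappa^{1/4}$. We call $\omega$ \emph{critical} if
\begin{enumerate}
\item[(C1)] $\eps|\omega|\le I+\rho$;
\item[(C2)] $\xi(\omega)\ge-3/L$;
\item[(C3)] every time interval of length $\eps^\rho$ contains fewer than $\rho^2/\eps$ jumps.
\end{enumerate}
For critical $\omega$, set
\begin{gather*}
t_*\triangleq\mathsf t(\rho),\qquad x_*\triangleq x_{t_*},\qquad p_*\triangleq\nabla g(x_*),\\
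\cI\triangleq(t_*,\mathsf t(\rho/2)],\qquad \cT\triangleq\{t\in[m,T]:g(x_t)\ge-\rho/2\}.
\end{gather*}
Since $g(x_*)\to0$, the normalization of $g$ gives
\begin{equation}\label{E:norm}
\max_{z\in E}\la p_*,F(x_*,z)\ra=1+o(1).
\end{equation}
The next lemma shows that only critical configurations matter, and that they approach the boundary only once.

\begin{lemma}\label{L:crit}
\emph{(a)} Both $\BP(\eps|\omega|>I+\rho)$ and $\BP(\Xi>-2/L,\ \omega\text{ not critical})$ are $o(Q(2/L))$.

\emph{(b)} Let $\omega$ be critical. At most $C\rho/\eps$ jumps occur after $t_*$, and $\emptyset\ne\cT\subset[\mathsf t(\rho/2),t_*+C\rho]$. For $t\in\cT$ and $t_*\le s\le t$, we have $x_s=x_*+o(1)$ and $J(t,s)=\mathrm{Id}+o(1)$. The interval $\cI$ contains at least $\rho^2/\eps$ jumps and has length at least $\eps^\rho$.

\emph{(c)} Let $\omega$ be critical. Suppose that $|X-x|\le C\eps^{1/4}$ and $|U-X|\le\gamma\le1/L$ on $[m,T]$. Then the suprema of $g(U)$ and $g(X)$ over $[m,T]$ equal their suprema over $\cT$, and on $\cT$
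\[
g(U_t)-g(X_t)=\la p_*,U_t-X_t\ra+o(\gamma).
\]
\end{lemma}

\begin{lemma}\label{L:coarse}
Fix $\eta>0$. If $-1/L\le a\le a+\eps\theta\le1/L$, then
\[
\Bigl|\log\frac{Q(a)}{Q(a+\eps\theta)}-\theta L\Bigr|\le(\eta\theta+2)L .
\]
\end{lemma}

The error $2L$ comes from rounding to a whole number of jumps. It is as large as the effect we are looking for when $\delta\asymp\eps$. We now remove it.

\begin{proof}[Proof of Proposition \ref{P:slope}]
Fix a small $\eta>0$, and put $k=1/\eta$ and $q(\theta)=\log(Q(-\eps\theta)/Q(0))$. It suffices to prove
\begin{equation}\label{E:goal}
|q(\theta)-\theta L|\le C\eta|\theta|L+o(1)\qquad(\eps|\theta|\le1/L),
\end{equation}
with $C$ independent of $\eta$. For $|\theta|\ge k/2$, this follows from Lemma \ref{L:coarse}.

Define a shift $h$, depending only on $\omega$, as follows. If $\omega$ is not critical, take $h=0$. Otherwise $t_*\ge m-C\rho\ge1$, and we take $h_0=0$ and
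\[
\dot h_s=\sigma(x_s)^{-1}J(t_*,s)^{-1}\frac{p_*}{|p_*|^2}\,\mathbf 1_{[t_*-1,t_*]}(s).
\]
Then $|\dot h|\le C$. For $0<|\theta|\le k$, let $U$ and $\Xi^\theta$ be obtained from $X$ and $\Xi$ by replacing $W$ with $W+\theta h$. The process $U$ has forcing $\eps\theta\int\sigma(U)\dot h\,ds\prec C\eps|\theta|$. For critical $\omega$, Lemmas \ref{L:comp} and \ref{L:crit}(b) give $U_t-X_t=\eps\theta(p_*/|p_*|^2+o(1))$ on $\cT$, w.o.p. By Lemma \ref{L:crit}(c), $\Xi^\theta=\Xi+\eps\theta(1+o(1))$. Using Lemma \ref{L:crit}(a), we obtain
\begin{equation}\label{E:sandwich}
q(\theta-\eta|\theta|)-o(1)\le\log\frac{\BP(\Xi^\theta>0)}{Q(0)}\le q(\theta+\eta|\theta|)+o(1).
\end{equation}
By the Cameron--Martin formula, applied conditionally on $\omega$, the middle term differs by at most $C\theta^2=o(|\theta|L)$ from
\[
\Lambda(\theta)\triangleq\log\BE\Bigl[\exp\Bigl(\theta\int_0^T\dot h\,dW\Bigr)\Bigm|\Xi>0\Bigr].
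\]
This function is convex and vanishes at $0$. Lemma \ref{L:coarse} and \eqref{E:sandwich} give $\Lambda(\pm k)\le(\pm1+C\eta)kL$. Convexity then gives $\Lambda(\theta)\le\theta L+C\eta|\theta|L$ on $[-k,k]$, and also
\[
\Lambda(\theta)\ge-\Lambda(-\theta)\ge\theta L-C\eta|\theta|L .
\]
Applying \eqref{E:sandwich} at $\theta\pm2\eta|\theta|$ proves \eqref{E:goal} for $|\theta|\le k/2$.
\end{proof}

We turn to the sampled process. Let $\psi(u)\triangleq\frac12-(u-\lfloor u\rfloor)$. A jump at time $t_i$ remains unseen by the controller for a time $\delta(\frac12+\psi(t_i/\delta))$. Define
\begin{align*}
\Theta_t&\triangleq\frac12\int_0^tB(x_s)b(x_s)\,ds+\eps\sum_{t_i\le t}\bigl(\tfrac12+\psi(t_i/\delta)\bigr)B(x_{t_i-})F(x_{t_i-},z_i),\\
\cD(\omega)&\triangleq\eps\max_j\#\{i:j\Delta_1<t_i\le(j+1)\Delta_1\}+\eps\max_j\Bigl|\sum_{t_i\le j\Delta_1}\psi(t_i/\delta)\Bigr|.
\end{align*}
Each sampling interval contains at most $\cD/\eps$ jumps, and $\eps|\sum_{t_i\le t}\psi(t_i/\delta)|\le\cD$ for every $t$. For critical $\omega$, put $\Gamma^\omega\triangleq-\la p_*,\cJ[\Theta]_{t_*}\ra$.

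\begin{lemma}\label{L:phase}
For every $\eta>0$, $\ \BP(\omega\text{ admissible},\ \cD>\eta,\ \Xi>-\Delta)=o(Q(\Delta))$.
\end{lemma}

\begin{lemma}\label{L:response}
Let $\omega$ be admissible. Let $Y=Y^{\eps,\delta}$ start from $y\in G$ and be driven by the same noise as $X$. The following hold w.o.p., uniformly in $y$.
\begin{enumerate}
\item[(a)] $R^\delta\triangleq\int_0^\cdot[c(Y_s,Y_{\pi_\delta(s)})-b(Y_s)]\,ds\prec C\bd$.
\item[(b)] On $\{\tau^{\eps,\delta}>m\}$, we have $\sup_{[m,T]}|Y-X|\le C\bd$.
\item[(c)] If $\omega$ is critical, then on the same event
\[
\Bigl|\sup_{[m,T]}g(Y)-\Xi-\delta\Gamma^\omega\Bigr|\le C\delta\cD+o(\bd).
\]
\end{enumerate}
For $Y=Y^{\eps,0}$, we have $\sup_{[m,T]}|Y-X|=o(\bd)$ w.o.p.\ on $\{\tau^{\eps,0}>m\}$.
\end{lemma}

\begin{lemma}\label{L:ident}
If $\eps_k\to0$ and $\omega_k$ are critical configurations with $\cD(\omega_k)\to0$, then $(\Gamma^{\omega_k})$ is bounded and its limit points lie in $[\Gamma_-,\Gamma_+]$.
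\end{lemma}

\begin{proof}[Proof of Proposition \ref{P:block}]
Write $\tau=\tau^{\eps,\delta}$. By Lemmas \ref{L:response}(c) and \ref{L:ident}, there is $\eta'>0$ with the following property. For critical $\omega$ with $\cD\le\eta'$, w.o.p.\ on $\{\tau>m\}$,
\begin{equation}\label{E:shift}
\delta\Gamma_--\eta\bd<\sup_{[m,T]}g(Y)-\Xi<\delta\Gamma_++\eta\bd .
\end{equation}
Discard the event that (C1) fails and the exceptional set of Lemma \ref{L:response}. Discard also the event that $\Xi>-\Delta$ while $\omega$ is not critical or $\cD>\eta'$. By Lemmas \ref{L:crit}(a) and \ref{L:phase}, the discarded probability is $o(Q(\Delta))$. Since $\bd=o(\Delta)$, this is negligible compared with both values of $Q$ in the proposition.

On the remaining event, suppose that $m<\tau\le T$. Then $\sup_{[m,T]}g(Y)\ge0$, so $\Xi\ge-C\bd>-\Delta$ by Lemma \ref{L:response}(b). Hence \eqref{E:shift} applies and gives $\Xi>-\delta\Gamma_+-\eta\bd$. Conversely, suppose that $\Xi>-\delta\Gamma_-+\eta\bd$. Either $\tau\le m$, or \eqref{E:shift} applies and gives $\sup_{[m,T]}g(Y)>0$. In both cases $\tau\le T$. This proves the two inequalities.

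With probability tending to one, $|\omega|\le L^4$. By Lemma \ref{L:response}(a) and \eqref{E:mart}, $Y$ then solves $\dot y=b(y)$ with a forcing $\prec o(1)$. The unforced solution from $y_0$ stays at a positive distance from $\partial G$. Lemma \ref{L:det}(c), applied to the empty configuration, gives $\BP_{y_0}(\tau>T)\to1$.

For $\tau^{\eps,0}$, use the last statement of Lemma \ref{L:response} in place of \eqref{E:shift}.
\end{proof}

\section{Proofs of Lemmas \ref{L:lower} through \ref{L:ident}}\label{S:Lemmas}

\begin{proof}[Proof of Lemma \ref{L:lower}]
Fix a small $\eta>0$ and an optimal path $(\phi,\mu)$. Run the control $\mu$ on $[-S,0]$ from the point $0$ instead of $\phi_{-S}$. By Remark \ref{R:paths}, the endpoint moves by at most $C|\phi_{-S}|$, which is small for large $S$. Approximate the control by piecewise constant point masses, and extend it using (G2). We obtain finitely many marks $z^j\in E\cup\{*\}$ and durations $l_j$ that steer $0$ to $\{g\ge\eta\}$, with $\sum_{z^j\ne*}l_j\le I+C\eta$.

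Fix $\eta'>0$. Starting at time $m$, allot consecutive time intervals to these steps. If $z^j=*$, allot an interval of length $l_j$ with no jumps. Otherwise allot an interval of length $\eta'$ with exactly $k_j=\lfloor l_j/\eps\rfloor$ jumps, all having marks within $\eta'$ of $z^j$. Allow no other jumps in $[0,T]$. This event has probability
\[
e^{-\nu(E)T}\prod_{z^j\ne*}\frac{\beta_j^{k_j}}{k_j!}\ge\exp\bigl(-(I+C\eta+o(1))L/\eps\bigr),
\]
where the constants $\beta_j>0$ do not depend on $\eps$.

On a jump interval, the skeleton is an Euler scheme for $F(\cdot,z^j)$, up to errors in the marks and the drift that vanish as $\eta'\to0$. For small fixed $\eta'$, Gronwall's inequality therefore gives $\xi(\omega)\ge\eta/2$. These configurations are admissible, so $\Xi>2/L$ w.o.p.\ by Lemma \ref{L:comp}. Since $\eta$ is arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:crit}]
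(a) The Poisson bound $\BP(|\omega|\ge k)\le(e\nu(E)T/k)^k$ gives
\begin{equation}\label{E:poisson}
\BP(\eps|\omega|\ge u)\le\exp(-(u-C\kappa)L/\eps),\qquad I/2\le u\le I+1 .
\end{equation}
As $\kappa=o(\rho)$, this and Lemma \ref{L:lower} deal with the failure of (C1). If (C1) holds and (C2) fails, then $\Xi\le-2/L$ w.o.p.

If (C1) and (C2) hold, then $I-C/L\le\eps|\omega|\le I+1$ by Lemma \ref{L:count}. Given $|\omega|=k$ in this range, the times are independent and uniform. With $j=\lceil\rho^2/\eps\rceil$, condition (C3) fails with conditional probability at most
\[
\binom kj\,j\,\eps^{\rho(j-1)}\le\exp(-(\rho^3-C\kappa)L/\eps).
\]
By \eqref{E:poisson}, this case has probability at most $\exp(-(I+\rho^3-C\kappa)L/\eps)$. This is $o(Q(2/L))$, because $\kappa=o(\rho^3)$.

(b) By (C2), $\cT$ is nonempty. Lemma \ref{L:count} and (C1) leave at most $C\rho/\eps$ jumps after $t_*$. By (G1), the total upward variation of $\hat g(x)$ after $t_*$ is at most $C\rho$. If $t\in\cT$, the skeleton must therefore stay in the layer throughout $[t_*,t]$. Thus
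\[
-\rho/2\le g(x_t)\le C\rho-v(t-t_*),
\]
and $t\le t_*+C\rho$. The estimates on $x_s$ and $J(t,s)$ follow. During $\cI$, the value of $g$ rises by at least $\rho/2-C\eps$. This takes at least $\rho/(C\eps)\ge\rho^2/\eps$ jumps, and (C3) gives the bound on the length of $\cI$.

(c) Off $\cT$, both $g(U)$ and $g(X)$ are at most $-\rho/2+C/L$. By (C2), their suprema are at least $-C/L$, and $1/L=o(\rho)$. On $\cT$, both paths are within $o(1)$ of $x_*$, and $\nabla g$ is uniformly continuous.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:coarse}]
Let $\omega$ be critical and let $e=(s,z)$ with $s\in\cI$. Adding $e$ to $\omega$, or deleting it if it belongs to $\omega$, introduces the forcing $\pm\eps F(X_{s-},z)\mathbf 1_{[s,T]}$. Lemmas \ref{L:comp} and \ref{L:crit}(b),(c) show that w.o.p.\ this changes $\Xi$ by
\begin{equation}\label{E:onejump}
\pm\eps\la p_*,F(x_*,z)\ra+o(\eps).
\end{equation}
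Fix a small $\eta_1>0$, and let $|a|\le1/L$.

By \eqref{E:norm} and \eqref{E:onejump}, deleting any one of the jumps in $\cI$ lowers $\Xi$ by at most $(1+\eta_1)\eps$. There are at least $\rho^2/\eps$ such jumps. Mecke's formula and Lemma \ref{L:crit}(a) give
\[
T\nu(E)\,Q(a)=\BE\sum_{e\in\omega}\mathbf 1\{\Xi(\omega\setminus\{e\})>a\}\ge\frac{\rho^2}{2\eps}\,Q(a+(1+\eta_1)\eps).
\]

For the opposite bound, the marks with $\la p_*,F(x_*,z)\ra>1-\eta_1/2$ include a ball of $E$ of fixed radius. They have $\nu$-measure at least some $\beta=\beta(\eta_1)>0$, since $\nu$ has full support in the compact space $E$. Adding a jump with such a mark at a time in $\cI$ raises $\Xi$ by at least $(1-\eta_1)\eps$. These points $e$ have intensity measure at least $\beta\eps^\rho$. Apply Mecke's formula to the indicator of $\{\Xi>a+(1-\eta_1)\eps,\ \eps|\omega|\le I+1\}$ to get
\[
\frac{I+1}{\eps}\,Q(a+(1-\eta_1)\eps)\ge\frac{\beta\eps^\rho}2\,Q(a).
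\]

Since $T/\rho^2\le CL^5$ and $\rho\to0$, we have shown that
\[
Q(a+(1+\eta_1)\eps)\le\eps^{1-\eta_1}Q(a),\qquad Q(a+(1-\eta_1)\eps)\ge\eps^{1+\eta_1}Q(a).
\]
Iterate the first inequality $\lfloor\theta/(1+\eta_1)\rfloor$ times and the second $\lceil\theta/(1-\eta_1)\rceil$ times. Monotonicity of $Q$ gives the lemma when $\eta_1$ is small enough.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:phase}]
Let $\mathcal H$ be generated by the chronological list of marks and the numbers of jumps in the intervals $(j\Delta,(j+1)\Delta]$. Given $\mathcal H$, the jump times in each such interval are an ordered sample of independent uniform variables.

The definition of $\cD$ involves $O(L^5)$ sums. For admissible $\omega$, each is conditionally a sum of at most $C/\eps$ independent terms bounded by $\eps$. The sums involving $\psi$ have mean zero, because $\Delta_1$ and $\Delta$ are multiples of $\delta$. The others have mean at most $C\Delta_1/\Delta=o(1)$. Hoeffding's inequality gives
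\begin{equation}\label{E:hoeff}
\BP(\cD>\eta\mid\mathcal H)\le e^{-\beta/\eps}\quad\text{for admissible }\omega,
\end{equation}
with $\beta=\beta(\eta)>0$.

Next, let $\omega,\omega'$ be admissible and have the same $\mathcal H$-data, with skeletons $x,x'$. Let $\chi$ be the increasing piecewise linear map of $[0,T]$ that fixes the multiples of $\Delta$ and sends each $t_i$ to $t_i'$. Then $u=x'\circ\chi$ solves the skeleton equation of $\omega$ with forcing $\int_0^\cdot b(u_s)\,d(\chi(s)-s)$. We have $|\chi(s)-s|\le\Delta$, and the variation of $u$ on a unit interval is at most $C$. Integration by parts shows that the forcing is $\prec C\Delta$. Since $\chi$ preserves $[m,T]$, Lemma \ref{L:det}(c) gives
\[
|\xi(\omega)-\xi(\omega')|\le C\Delta .
\]

Take for $\omega'$ a copy of $\omega$ that is conditionally independent given $\mathcal H$. Then $\xi(\omega)>-2\Delta$ implies $\xi(\omega')>-C\Delta$. By \eqref{E:hoeff} and Lemma \ref{L:comp},
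\begin{align*}
\BP(\omega\text{ admissible},\ \cD>\eta,\ \xi>-2\Delta)&\le e^{-\beta/\eps}\,\BP(\omega'\text{ admissible},\ \xi(\omega')>-C\Delta)\\
&\le2e^{-\beta/\eps}Q(-(C+1)\Delta).
\end{align*}
Lemma \ref{L:coarse} and $\Delta L\to0$ give $Q(-(C+1)\Delta)\le e^{o(1/\eps)}Q(\Delta)$. Finally, if $\omega$ is admissible and $\xi\le-2\Delta$, then $\Xi\le-\Delta$ w.o.p.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:response}]
(a) Write
\begin{equation}\label{E:incr}
Y_s-Y_{\pi_\delta(s)}=\int_{\pi_\delta(s)}^sc(Y_r,Y_{\pi_\delta(r)})\,dr+\eps\sum_{\pi_\delta(s)<t_i\le s}F(Y_{t_i-},z_i)+\mathsf e_s,
\end{equation}
where $\mathsf e_s$ contains the compensator and the Brownian integral. Let $\zeta_j$ be the supremum of $|\int_{j\delta}^s\sigma(Y)\,dW|$ over the $j$th sampling interval. For a suitable $C$, the conditional mean of $\exp(\zeta_j^2/(C\delta))$ given the past at time $j\delta$ is at most $2$. There are $T/\delta$ intervals, so Markov's inequality gives $\sum_j\zeta_j^2\le C(T+\delta\eps^{-5/4})$ w.o.p. By Cauchy--Schwarz,
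\begin{equation}\label{E:err}
\int_0^T|\mathsf e_s|\,ds\le C\eps\delta T+\eps\delta\sum_j\zeta_j\le C\bigl(\eps\sqrt\delta\,T+\delta\eps^{3/8}\sqrt T\bigr)=o(\bd).
\end{equation}
Here we used $\eps\sqrt\delta/\bd\le\sqrt{\eps L}$. Each jump appears in \eqref{E:incr} for a time at most $\delta$. Hence the integral of $|Y_s-Y_{\pi_\delta(s)}|$ over a unit interval is at most $C\bd$, which proves (a).

(b) Let $S=\sqrt{\log L}$. By the pigeonhole principle, some interval $(s_0-S,s_0]\subset[0,m/4]$, depending only on $\omega$, contains at most $CS/(\eps m)$ jumps. On this interval, w.o.p., both $Y$ and $X$ solve the integrated form of $\dot y=b(y)$ with an error at most
\[
CS(\bd+\eps^{1/4}+1/m)\le CS/L .
\]
On $\{\tau^{\eps,\delta}>m\}$, both start the interval in $K$. Gronwall's inequality gives
\[
|Y_{s_0}|+|X_{s_0}|\le\gamma'\triangleq Ce^{-2\alpha S}+CSe^{CS}/L=o(1).
\]
From time $s_0$ on, $Y$ solves the equation of $X$ with forcing $Y_{s_0}-X_{s_0}+R^\delta_t-R^\delta_{s_0}$. Apply Lemma \ref{L:comp} with $w_t=C\bd+C\gamma'e^{-\alpha(t-s_0)}$. Since $e^{-\alpha m/4}=o(\bd)$, we obtain $|Y-X|\le C\bd$ on $[m/2,T]$. This proves (b). Together with Lemma \ref{L:det}(a), it also gives
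\begin{equation}\label{E:resp}
Y_t-X_t=\int_{m/2+1}^tJ(t,s)\,dR^\delta_s+o(\bd),\qquad m\le t\le T .
\end{equation}
For $Y^{\eps,0}$ the same argument applies with $R^\delta=0$, which proves the last statement of the lemma.

(c) Consider a sampling interval inside $[m/2,T]$ that contains $k$ jumps. All values of $Y$ and $x$ on this interval are within $C\cD+o(1)$ of one another. Therefore
\[
c(Y_s,Y_{\pi_\delta(s)})-b(Y_s)=-\bigl(B(x_s)+O(\cD)+o(1)\bigr)(Y_s-Y_{\pi_\delta(s)}).
\]
Insert \eqref{E:incr} and integrate over the interval. The drift receives the weight $\delta^2/2$, and the $i$th jump receives the weight $\delta(\frac12+\psi(t_i/\delta))$. Thus the increment of $R^\delta+\delta\Theta$ over the interval has norm at most
\[
(C\cD+o(1))\,\delta(\delta+\eps k)+C\int|\mathsf e_s|\,ds,
\]
the integral being over that interval. Over part of a sampling interval, both $R^\delta$ and $\delta\Theta$ change by at most $C\delta(\delta+\cD)+o(\bd)$. Summing and using \eqref{E:err}, we see that after time $m/2+1$ the increments of $R^\delta+\delta\Theta$ over intervals of length at most one are bounded by $C\delta\cD+o(\bd)$. By \eqref{E:resp} and Lemma \ref{L:det}(a),(b),
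\[
Y_t-X_t=-\delta\cJ[\Theta]_t+O(\delta\cD)+o(\bd),\qquad m\le t\le T .
\]
Since $\Theta\prec C$, the function $\cJ[\Theta]$ is bounded. By Lemma \ref{L:crit}(b), it equals $\cJ[\Theta]_{t_*}+o(1)$ on $\cT$. Lemma \ref{L:crit}(c) completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:ident}]
Boundedness follows from $\Theta\prec C$. Let $\phi^k$ be the interpolated path of $\omega_k$ up to time $t_*$, as in the proof of Lemma \ref{L:count}. Shift its clock so that it ends at $s=0$, and extend it to the left by resting at $0$. Let $z^k_s\in E\cup\{*\}$ be its control. Let $p^k$ solve the differential equation in \eqref{E:adjoint} along this path, with terminal value $p_*$. Put $\psi^k_s=\psi(t_i/\delta)$ on the interval that replaces the $i$th jump, and $\psi^k_s=0$ elsewhere.

Each inserted interval reproduces its jump, and the Jacobian of that jump, up to $O(\eps^2)$. Hence, on bounded $s$-intervals, $\phi^k_s$ and $p^k_s$ are within $o(1)$ of $x_t$ and $J(t_*,t)^\top p_*$, where $t$ is the real time corresponding to $s$. By Lemma \ref{L:det}(a), for fixed $S$,
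\begin{equation}\label{E:Gk}
\Gamma^{\omega_k}=-\int_{-S}^0\bigl(\tfrac12+\psi^k_s\bigr)\la p^k_s,B(\phi^k_s)F(\phi^k_s,z^k_s)\ra\,ds+O(e^{-\alpha S})+o(1).
\end{equation}
Any subsequence has a further subsequence along which the controls converge weakly on bounded intervals to some $\mu$, while $\phi^k\to\phi$ and $p^k\to p$ locally uniformly. The limit stays in $\overline G$, ends on $\partial G$, and has cost at most $I$ by (C1). It is therefore optimal, and $p$ is its adjoint. The part of \eqref{E:Gk} with the factor $\frac12$ tends to $\Gamma(\phi,\mu)$ as $k\to\infty$ and then $S\to\infty$.

It remains to show that the part with $\psi^k$ vanishes. By Assumption \ref{A:chat}, there is a bounded measurable function $\mathsf v_s$ such that, for almost every $s$, $F(\phi_s,z)=\mathsf v_s$ for $\mu_s$-almost every $z\in E$. Weak convergence gives
\[
\int_{-S}^0\mathbf 1_E(z^k_s)\,|F(\phi_s,z^k_s)-\mathsf v_s|\,ds\to0 .
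\]
Since $\psi^k_s=0$ when $z^k_s=*$, the remaining part equals $-\int_{-S}^0\psi^k_s\la p_s,B(\phi_s)\mathsf v_s\ra\,ds+o(1)$. The functions $\psi^k$ are bounded, and their integrals over intervals are at most $2\cD(\omega_k)+\eps_k$ in absolute value. So $\psi^k\to0$ weakly in $L^2(-S,0)$, and this part tends to zero.
\end{proof}

\section{Proofs of Proposition \ref{P:explicit} and Theorem \ref{T:sharp}}\label{S:Explicit}

\begin{proof}[Proof of Proposition \ref{P:explicit}]
(a) By compactness, the convex hulls of the sets $F(x,E)$, $x\in\overline G$, contain a fixed ball about $0$. A segment from $0$ to $\partial G$ can therefore be followed at finite cost, and $I<\infty$. Properties (G1), (G2) and Remark \ref{R:paths} do not use the second part of Assumption \ref{A:chat}.

Let $(\phi,\mu)$ be optimal. Its adjoint never vanishes. Choose measurably $z_s\in E$ maximizing $\la p_s,F(\phi_s,\cdot)\ra$. Let $\mu'_s$ be obtained from $\mu_s$ by moving all its mass in $E$ to $z_s$. Replace $\mu$ by $(1-\theta)\mu+\theta\mu'$ on $[-S,0]$, keeping $\phi_{-S}$ fixed. The cost is unchanged, and the derivative at $\theta=0$ of the terminal value of $g$ is
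\[
\int_{-S}^0\int_E\la p_s,F(\phi_s,z_s)-F(\phi_s,z)\ra\,\mu_s(dz)\,ds\ge0 .
\]
If this were positive, a path of cost $I$ would end in $\{g>0\}$. By (G1), it would have reached $\partial G$ at a cost less than $I$. So the integral vanishes for every $S$, and uniqueness of the maximizing vector gives Assumption \ref{A:chat}.

(b) Put $\Phi(x)=\int_0^xdu/f_+(u)$ for $x\ge0$ and $\Phi(x)=\int_x^0du/f_-(u)$ for $x\le0$. Since $xb(x)<0$ for $x\ne0$, every escape path satisfies $\frac d{ds}\Phi(\phi_s)\le\mu_s(E)$ almost everywhere. Where $\phi_s\ne0$, equality requires that $\mu_s$ be carried by the marks giving the largest jump away from $0$. Hence $I=\Phi(a_+)$, and an optimal path rests at $0$ and then solves $\dot\phi=f_+(\phi)$ until it reaches $a_+$.

The function $f_+$ is Lipschitz. At each point $x$ where it is differentiable, $D_xF(x,z)=f_+'(x)$ for every maximizing $z$. Thus \eqref{E:adjoint} gives $p_s=1/f_+(\phi_s)$ along the moving part of the path, and \eqref{E:Gamma} becomes the stated integral.

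(c) The same argument with $\Phi(x)=|x|$ shows that an optimal path rests at $0$ and then moves to $re$ with velocity $e$. Along this segment $p_s=e$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:sharp}]
Here we do not truncate the coefficients. Let $Z$ be $W$ plus the difference of two independent Poisson processes of rate one. Then $Y_t=\eps\int_0^tk(t,s)\,dZ_s$, with the following kernel. Write $r=t-\pi_\delta(t)$. We have $k=1$ on $(\pi_\delta(t),t]$, and $k=(1-r)(1-\delta)^j$ on the earlier sampling intervals, numbered backwards by $j=0,1,\dots$. For $\delta=0$, we have $k=e^{s-t}$. Thus
\[
\Lambda_t(\theta)\triangleq\log\BE e^{\theta Y_t/\eps}=\int_0^t\bigl(\tfrac12\theta^2k^2+2\cosh(\theta k)-2\bigr)ds .
\]

Let $\theta\sim L$. Since $\int k^2ds\le C$ and $2\cosh u-2\le u^2e^u$ for $u\ge0$, the region $k\le1-L^{-2/3}$ contributes $o(e^\theta/\theta)$. On the remaining earlier intervals, $\theta k=\theta-\theta r-\theta j\delta+o(1)$. Summing a geometric series, or integrating if $\delta=0$, gives uniformly in $t$
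\[
\theta e^{-\theta}\Lambda_t(\theta)\le\theta r+e^{-\theta r}A(\theta\delta)+o(1)\le A(\lambda)+o(1).
\]
The last step holds because $u\mapsto u+e^{-u}A(\theta\delta)$ is convex and equals $A(\theta\delta)$ at both ends of $[0,\theta\delta]$. At the sampling time $t^\circ=\pi_\delta(1)$, the same calculation shows that $\Lambda_{t^\circ}$ and its first two derivatives are all asymptotic to $A(\lambda)e^\theta/\theta$. Put
\[
\theta_0=L+\log L-\log A(\lambda),\qquad\text{so that}\quad A(\lambda)e^{\theta_0}/\theta_0\sim1/\eps .
\]

By symmetry and the exponential Chebyshev inequality,
\[
q\triangleq\sup_t\BP(|Y_t|\ge1-2\eps)\le\exp(-(\theta_0-1+o(1))/\eps).
\]
Write $\tau=\tau^{\eps,\delta}$. With conditional probability at least $\frac12$, there is no jump in $(\tau,\tau+\eps]$ and $W$ moves by at most $\frac14$ there. In that case the drift is at most $\frac32$ in absolute value, and $|Y|\ge1-2\eps$ on this whole interval. The interval contains a multiple of $\eps$, so $\BP(\tau\le t)\le2(t/\eps+2)q$. Taking $t=\eps/(8q)$ gives $\eps\log\BE\tau\ge\theta_0-1-o(1)$.

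For the reverse inequality, choose $\theta$ with $\eps\Lambda_{t^\circ}'(\theta)=1+\eps^{1/3}$. Then $\theta=\theta_0+o(1)$. Under the law tilted by $e^{\theta Y_{t^\circ}/\eps}$, the variable $Y_{t^\circ}$ has mean $1+\eps^{1/3}$ and variance $O(\eps)$. It lies in $[1,1+2\eps^{1/3}]$ with tilted probability at least $\frac12$. Hence
\[
\BP(Y_{t^\circ}\ge1)\ge\tfrac12\exp\bigl(\Lambda_{t^\circ}(\theta)-\theta(1+2\eps^{1/3})/\eps\bigr)=\exp(-(\theta_0-1+o(1))/\eps).
\]
A different starting point adds a constant to $Y_{t^\circ}$. By symmetry, the same lower bound holds for $\BP_y(\tau\le t^\circ)$ for every $y\in G$. The Markov property at multiples of $t^\circ$ gives $\eps\log\BE\tau\le\theta_0-1+o(1)$.
\end{proof}

\section{Conclusions and future research directions}\label{S:Concl}

Under Assumptions \ref{A:reg}--\ref{A:chat}, and when $\Gamma_-=\Gamma_+\ne0$, sampling begins to change the mean exit time at $\delta\asymp\eps/\log(1/\eps)$. It changes it by a power of $\eps$ at $\delta\asymp\eps$. A single constant governs the change throughout the range $\delta=o(1/\log(1/\eps))$, and in general no further.

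Several questions remain open. We have treated $\delta\asymp1/\log(1/\eps)$ only in one example, and it would be interesting to find the analogue of $A(\lambda)$ for nonlinear systems. When $\Gamma_-<\Gamma_+$, we obtain only bounds; an exact answer would require knowing which optimal path the noise selects. Finally, our proof does not cover degenerate $\sigma$, infinite jump intensity, or optimal paths that chatter.

\end{document}
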